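# How Far Can Splitting the Computational Graph Slow Rank Collapse? An Alon–Boppana Bound for Norm-Bounded MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting the edges of a graph into $l$ relations, each with its own feature transformation, can keep the node representations of a message-passing neural network (MPNN) linearly independent. We determine how much of this protection survives numerically on expanders. We consider nonnegative normalized aggregation with nontrivial singular values at most $\lambda$, ReLU-type activations, and arbitrary transformations of spectral norm at most $s$. For every splitting into $l\ge2$ relations, the representations after $t$ layers lie within $s^t(\beta^t+\varepsilon)$ times the input norm of a matrix whose rank depends only on $l$, $t$ and $\varepsilon$. Here $\beta=\min\{1,\sqrt{\lambda/\rho_l}\}$ and $\rho_l=2\sqrt{l-1}/l$. This rate is optimal for $l=2$ and within a factor $1.3$ of optimal for every $l$, and the threshold $\lambda=\rho_l$ is exact. In particular, on non-bipartite Ramanujan graphs of degree $\Delta\ge3$, rate one requires exactly $\Delta$ relations. For splittings by a node score, such as the degree, the optimal rate is only $\frac2\pi\lambda\ln\frac1\lambda+O(\lambda)$.

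## 1 Introduction

Message-passing neural networks (MPNNs) update each node from its neighbors, so they need depth to combine distant information. Depth also makes node representations more alike. Oono and Suzuki [2] quantified this for the graph convolutional network (GCN). If the nontrivial eigenvalues of the normalized adjacency matrix are at most $\lambda$ in absolute value and the weights have norm at most $s$, then the distance to a space of rank-one matrices is multiplied by at most $s\lambda$ per layer.

Roth, Bause, Kriege and Liebig [1] counter this rank collapse with multi-relational split MPNNs (MRS-MPNNs), which divide the edges into $l$ relations with separate transformations. For almost all weights and inputs, they bound the rank of the output from below by the rank of the $n\times l$ matrix of weighted in-degrees. Their main instantiation orders the nodes by degree and has three relations. This guarantee concerns exact rank and never exceeds $l$. It leaves open whether a better splitting, together with well-chosen weights, could keep arbitrarily many directions numerically significant.

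We answer this question in the setting of Oono and Suzuki: nonnegative normalized aggregation, norm-bounded weights and ReLU-type activations. The *collapse rate* is the factor per layer, relative to $s$, at which everything outside a bounded number of directions decays (Definition 2.2). The answer is governed by the Alon–Boppana value $\rho_l=2\sqrt{l-1}/l$, with the number of relations in the role of the degree. Our contributions are the following:

- Every splitting into $l\ge2$ relations has collapse rate at most $\sqrt{\lambda/\rho_l}$, whatever the size, degree and width (Section 4).
- We construct ReLU networks showing that this bound is exact for $l=2$ and tight within a factor $1.3$ whenever it is below one. Rate one is possible if and only if $\lambda\ge\rho_l$. Non-bipartite Ramanujan graphs therefore need as many relations as their degree (Section 4).
- Orderings by a node score reach only the rate $\frac2\pi\lambda\ln\frac1\lambda+O(\lambda)$, and the degree ordering attains it. General partial orderings reach $\Theta(\sqrt\lambda)$ with the same three relations (Section 5).

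## 2 Preliminaries

We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The Frobenius distance from $X$ to the matrices of rank at most $R$ is $\operatorname{dist}_R(X)$. The stable rank of $X\neq0$ is $\|X\|_F^2/\|X\|_2^2$.

**Definition 2.1** (Split expander). A *split graph* with $l$ relations consists of entrywise nonnegative matrices $A_1,\dots,A_l\in\mathbb R^{n\times n}$ whose sum $A$ satisfies $Au=A^Tu=u$ for a positive unit vector $u$. For $\lambda\in[0,1]$, it is a *$\lambda$-expander* if $\|A-uu^T\|_2\le\lambda$.

The main example is the MRS-GCN of [1]. There, $A$ is the symmetrically normalized adjacency matrix of a simple undirected graph without isolated nodes, and $u_i$ is proportional to the square root of the degree. Each of the two directions of an edge is assigned to one relation. We call this an *edge splitting*. Relations may be empty.

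**Multi-Relational Split MPNNs.** We consider layers

$$X^{(t+1)}=\sigma\Big(\sum_{k=1}^lA_kX^{(t)}W_k^{(t)}\Big),\qquad \|W_k^{(t)}\|_2\le s,$$

of arbitrary widths. The activation $\sigma$ is component-wise, $1$-Lipschitz and positively homogeneous. Examples are ReLU, leaky ReLU and the identity.

Write $M(X)=\sum_kA_kXW_k$, and let $x_j$ be row $j$ of $X$. For $s=1$,

$$|M(X)_i|\le\sum_jA[i,j]\,|x_j|. \tag{1}$$

The Schur test gives $\|A\|_2=1$, so in general $\|X^{(t)}\|_F\le s^t\|X^{(0)}\|_F$. We measure collapse against this bound.

**Definition 2.2** (Collapse rate). A number $b\ge0$ is *admissible* for a family $\mathcal G$ of split graphs if, for every $t\ge1$ and $\varepsilon>0$, there is an $R$ such that

$$\operatorname{dist}_R(X^{(t)})\le(b^t+\varepsilon)\,s^t\,\|X^{(0)}\|_F$$

for all members of $\mathcal G$ and all widths, $s$, weights, activations and inputs. The *collapse rate* $\beta(\mathcal G)\le1$ is the infimum of the admissible numbers.

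Suppose that $s\beta(\mathcal G)<1$ and that $\|X^{(t)}\|_F\le B$ at all depths. Apply the definition to the last $t_0$ layers, for a large fixed $t_0$. This gives, for every $\varepsilon>0$, one rank $R$ with $\operatorname{dist}_R(X^{(t)})\le\varepsilon B$ for all $t\ge t_0$, independently of the graph size and the width. Keeping both a stable signal norm and an unbounded numerical rank therefore requires $s\ge1/\beta(\mathcal G)$.

Our constructions have the following strong form.

**Definition 2.3** (Sustained rate). A family $\mathcal G$ *sustains* $b$ if there is a $c>0$ with the following property. For every $R$, there are a member of $\mathcal G$, a nonzero input, and a ReLU network whose weights are permutation matrices shared by all layers, such that

$$\operatorname{dist}_R(X^{(t)})\ge c\,b^t\|X^{(0)}\|_F\quad\text{for all }t\ge0.$$

In this case $\beta(\mathcal G)\ge b$, because every admissible $b'$ satisfies $cb^t\le(b')^t$ for all $t$.

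## 3 Related Work

**Rank Collapse and Over-Smoothing.** In our terminology, the results of [2, 3] give rate at most $\lambda$ for the unsplit GCN, with $R=1$. Rank collapse on a single relation is studied in [4], and the decay of the numerical rank in [5]. The MRS framework [1], developed further in [6], gives lower bounds on the exact rank. Neural sheaf diffusion [7] avoids over-smoothing by attaching linear maps to individual edges. Our results bound what is possible when only $l$ distinct maps are available. We know of no earlier bound of this kind for split networks.

**Spectral Bounds.** The closest techniques come from two areas.

The first is the tensor-square argument of Barak, Raghavendra and Steurer [8]. Building on it and on [9], Anderson et al. [10] bound the number of eigenvalues above roughly $\sqrt\lambda$ of signed matrices dominated by an adjacency matrix. We borrow this argument. Counting eigenvalues does not suffice here, because a single eigenvector of $M$ can be a matrix of full rank. Indeed, the rate $\sqrt\lambda$ can be exceeded for every $l\ge3$.

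The second is the Alon–Boppana bound [11], together with its analogues for unitary matrices due to Pisier [12] and Hastings [13]. From these we borrow the comparison with a tree through nonnegative moments. Matrix-weighted versions in terms of the degree are discussed in [14]. Our bound applies to graphs of any degree, and the tree is built from the relations.

Section 5 also uses the logarithmic growth of triangular truncation [15], in the sharp form of Mathias [16].

## 4 Limits of Splitting a Graph into Multiple Relations

We first bound the norm that one layer can retain from an input of large stable rank.

**Theorem 4.1** (High-rank inputs are damped). Let $A_1,\dots,A_l$ be a split $\lambda$-expander with $l\ge2$. Let $\|W_k\|_2\le1$, $\|X\|_F\le1$ and $\|X\|_2^2\le1/r$ with $r\ge1$. Then $g=\|M(X)\|_F$ satisfies

$$g^4\le l\Big(\lambda^2+\frac{1-\lambda^2}{r}\Big) \tag{2}$$

and, for all integers $h,q\ge1$,

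$$g^2\le\frac{1}{\rho_l}\Big(1+\frac1h\Big)\,l^{\frac{h+1}{2q}}\Big(\lambda+r^{-\frac1{2q}}\Big). \tag{3}$$

All proofs are in Appendix A.

Inequality (2) is informative at small ranks. If $l\lambda^2<1$ and a layer with $s=1$ preserves the norm of a nonzero input, then that input has stable rank at most

$$\frac{l(1-\lambda^2)}{1-l\lambda^2}.$$

As $\lambda\to0$, this tends to $l$, the largest rank guaranteed in [1]. Inequality (3) supplies the sharp threshold. It carries over to deep nonlinear networks.

**Theorem 4.2** (Splitting only slows the collapse). For $l\ge2$, the family of all split $\lambda$-expanders with $l$ relations has collapse rate at most

$$\beta_l(\lambda)=\min\Big\{1,\sqrt{\lambda/\rho_l}\Big\},\qquad\rho_l=\frac{2\sqrt{l-1}}{l}.$$

The number $\beta_l(\lambda)$ is itself admissible, with $R$ depending only on $l$, $t$ and $\varepsilon$.

The proof gives an approximating matrix whose rows lie on at most $R$ rays, so the nodes fall into boundedly many classes up to scale. It treats each layer separately. The splitting may therefore change between layers and depend on the features.

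The next theorem shows that ordinary edge splittings come close to this bound.

**Theorem 4.3** (The bound is tight). Let $l\ge2$ and $0<\lambda\le1$. Let $\mathcal S(l,\lambda)$ be the family of edge splittings of simple undirected $\lambda$-expanders into $l$ relations.

1. $\beta(\mathcal S(2,\lambda))=\sqrt\lambda$.
2. $\beta(\mathcal S(l,\lambda))=1$ if and only if $\lambda\ge\rho_l$. In this case the family sustains $1$.
3. $\beta_l(\lambda)/1.3\le\beta(\mathcal S(l,\lambda))\le\beta_l(\lambda)$.

A non-bipartite $\Delta$-regular graph is *Ramanujan* if it is a $\rho_\Delta$-expander. For these graphs we obtain the exact number of relations needed.

**Corollary 4.4** (Ramanujan graphs need one relation per neighbor). Let $\Delta\ge3$, and fix any infinite family of non-bipartite $\Delta$-regular Ramanujan graphs. Their edge splittings into $l$ relations have collapse rate less than one if $l<\Delta$, and sustain $1$ if $l\ge\Delta$.

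## 5 Limits of Splitting by a Partial Ordering

Given a strict partial ordering $\prec$, the construction of [1] assigns the entry $A[i,j]$ to relation $1$ if $i\prec j$, to relation $2$ if $j\prec i$, and to relation $3$ otherwise. All orderings evaluated there are *score orderings*: each node has a real score, and $i\prec j$ means that $i$ has the smaller one. This restriction is costly.

**Theorem 5.1** (Scores gain only a logarithm). For $0<\lambda\le1$, the family of $\lambda$-expanders split by score orderings has collapse rate at most

$$\lambda\Big(\frac2\pi\ln\frac1\lambda+6\Big).$$

The logarithm and its constant are attained by the ordering that [1] recommends.

**Theorem 5.2** (The degree is an asymptotically optimal score in the worst case). Let $0<\lambda\le\pi/8$ and $m=\lfloor\pi/(4\lambda)\rfloor+1$. The simple undirected $\lambda$-expanders, split by the degree ordering, sustain

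$$\frac{\ln m-1}{2m}=\frac2\pi\lambda\ln\frac1\lambda-O(\lambda).$$

Acyclicity is not the obstacle. Partial orderings without chains of three nodes already do almost quadratically better.

**Proposition 5.3** (General partial orderings). For $0<\lambda\le1$, the simple undirected $\lambda$-expanders split by strict partial orderings have collapse rate between $\sqrt\lambda/2$ and $1.03\sqrt\lambda$. The lower bound holds for orderings without chains of three nodes.

## 6 Comparison of Splitting Methods

Table 1 collects the results. Each entry is the largest rate achievable over all $\lambda$-expanders and all splittings of the given type.

**Table 1:** Collapse rates. A larger rate means slower collapse.

| Splitting | Relations | Collapse rate |
|---|---|---|
| None [2] | $1$ | at most $\lambda$ |
| Degree ordering, or any score ordering | $3$ | $\frac2\pi\lambda\ln\frac1\lambda+O(\lambda)$ |
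| Strict partial ordering | $3$ | between $\sqrt\lambda/2$ and $1.03\sqrt\lambda$ |
| Arbitrary | $2$ | $\sqrt\lambda$ |
| Arbitrary | $l\ge2$ | between $\beta_l(\lambda)/1.3$ and $\beta_l(\lambda)$ |

Solving $\rho_l\le\lambda$ shows that rate one is achievable precisely when

$$l\ge\frac{2\big(1+\sqrt{1-\lambda^2}\big)}{\lambda^2}.$$

For $\lambda=1/2$, this already requires fifteen relations.

## 7 Conclusion

On an expander, splitting the computational graph changes the rate of collapse by a limited amount. The limit is set by the Alon–Boppana value of the number of relations, and score orderings stay far below it.

Our analysis has limitations. Like [2], it measures collapse against $s^t\|X^{(0)}\|_F$. It does not assert that $X^{(t)}/\|X^{(t)}\|_F$ collapses when the whole signal shrinks, and it is consistent with the exact-rank results of [1]. The rank $R$ in our proof grows very quickly with $t$ and $1/\varepsilon$. The bounds say little when $\lambda$ is close to one, as is typical for molecules. We do not cover signed edge weights, biases, residual connections or normalization layers. Our constructions use growing width and, except in Theorem 5.2, splittings that we do not claim to be determined by the unlabeled graph.

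The exact rate for $l\ge3$ and $\lambda<\rho_l$ remains open within the factor $1.3$.

## A Mathematical Details

### A.1 Proof of Theorem 4.1

Padding with zeros makes all $W_k$ square of size $d$. The norm $g$ is convex in each $W_k$, and every contraction is a convex combination of orthogonal matrices. We may therefore assume that each $O_k=W_k^T$ is orthogonal and that $g>0$.

**Tensor squares.** Let $Y=M(X)/g$, and view the rows $x_j$ and $y_i$ as column vectors. Define

$$F_j=\frac{x_jx_j^T}{|x_j|},\qquad G_i=\frac{y_iy_i^T}{|y_i|},$$

with value $0$ for zero rows. Regard $F$ and $G$ as elements of $\mathbb R^n\otimes\mathbb R^{d\times d}$. Then $\|F\|\le1$, $\|G\|=1$ and $\langle F_j,F_{j'}\rangle\ge0$ for all $j,j'$.

Let $U$ have rows $u_jx_j/|x_j|$. Since $\|U\|_F\le1$,

$$\Big\|\sum_ju_jF_j\Big\|_F^2=\|X^TU\|_F^2\le\frac1r. \tag{4}$$

Let $C_k$ be the orthogonal map $Z\mapsto O_kZO_k^T$ on $\mathbb R^{d\times d}$. We have

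$$g=\sum_{k,i,j}A_k[i,j]\langle y_i,O_kx_j\rangle\qquad\text{and}\qquad\sum_{i,j}A[i,j]\,|y_i|\,|x_j|\le1.$$

Cauchy–Schwarz, with zero rows omitted, gives

$$g^2\le\sum_{k,i,j}A_k[i,j]\frac{\langle y_i,O_kx_j\rangle^2}{|y_i|\,|x_j|}=\sum_k\langle G,(A_k\otimes C_k)F\rangle. \tag{5}$$

**Proof of (2).** Write $A_kF$ for $(A_k\otimes I)F$. By (5),

$$g^4\le l\sum_k\|A_kF\|^2\le l\,\|AF\|^2.$$

The second step holds because all cross terms are nonnegative. Decomposing $F$ along $u$ and its orthogonal complement and using (4) gives $\|AF\|^2\le\lambda^2+(1-\lambda^2)/r$.

**The tree of relations.** Let $\Gamma$ be the free product of $l$ groups of order two, with generators $a_1,\dots,a_l$. Its Cayley graph is the $l$-regular tree. Let $L_k$ be left translation by $a_k$ on $\ell^2(\Gamma)$, which is a self-adjoint involution. Define

$$\mathcal T=\sum_kA_k\otimes C_k\otimes L_k.$$

*Upper bound on moments.* The operator $(\mathcal T^*\mathcal T)^q$ is the sum, over all words $k_1\cdots k_{2q}$, of

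$$\big(A_{k_1}^TA_{k_2}\cdots A_{k_{2q-1}}^TA_{k_{2q}}\big)\otimes\big(C_{k_1}^TC_{k_2}\cdots C_{k_{2q-1}}^TC_{k_{2q}}\big)\otimes L_{k_1}\cdots L_{k_{2q}}.$$

Fix $\gamma\in\Gamma$ and evaluate the quadratic form at $F\otimes\delta_\gamma$. Only words with $a_{k_1}\cdots a_{k_{2q}}=e$ contribute. Such a word can be emptied by repeatedly deleting two equal adjacent letters. Each deletion removes a factor $C_k^TC_k=I$ or $C_kC_k^T=I$ and preserves the alternation of transposes. The middle tensor factor is therefore the identity, and the word contributes

$$\sum_{j,j'}\big(A_{k_1}^TA_{k_2}\cdots A_{k_{2q}}\big)[j,j']\,\langle F_j,F_{j'}\rangle.$$

This expression is nonnegative for every word, so summing it over all words gives an upper bound. Since $\|(A^TA)^q-uu^T\|_2\le\lambda^{2q}$, inequality (4) yields

$$\big\langle F\otimes\delta_\gamma,(\mathcal T^*\mathcal T)^q(F\otimes\delta_\gamma)\big\rangle\le\langle F,(A^TA)^qF\rangle\le\lambda^{2q}+\frac1r. \tag{6}$$

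*Lower bound on moments.* Put $c_0(\gamma)=(l-1)^{-|\gamma|/2}$ for words of length $|\gamma|\le h$, and $c_0(\gamma)=0$ otherwise. There are $l(l-1)^{j-1}$ words of length $j\ge1$. Hence

$$\|c_0\|_2^2=1+\frac{hl}{l-1}\le\frac{(h+1)l}{l-1},\qquad\sum_k\langle c_0,L_kc_0\rangle=\frac{2hl}{\sqrt{l-1}}.$$

By symmetry, $\langle c_0,L_kc_0\rangle$ does not depend on $k$. The unit vector $c=c_0/\|c_0\|_2$ thus satisfies $\langle c,L_kc\rangle=\rho$ for all $k$, where $\rho\ge\rho_lh/(h+1)$. Its support has at most $l^{h+1}$ elements, so $\|c\|_1^2\le l^{h+1}$.

Let $\xi=F\otimes c$, so that $\|\xi\|\le1$. By (5),

$$\|\mathcal T\xi\|\ge\langle G\otimes c,\mathcal T\xi\rangle\ge\rho g^2.$$

Now apply Jensen's inequality to the spectral measure of $\mathcal T^*\mathcal T$ at $\xi$. Then apply the triangle inequality for the seminorm defined by $(\mathcal T^*\mathcal T)^q$, together with (6). This gives

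$$(\rho g^2)^{2q}\le\langle\xi,(\mathcal T^*\mathcal T)^q\xi\rangle\le\|c\|_1^2\Big(\lambda^{2q}+\frac1r\Big)\le l^{h+1}\Big(\lambda^{2q}+\frac1r\Big).$$

Taking $2q$-th roots proves (3). ∎

### A.2 Proof of Theorem 4.2

The following lemma passes from one linear layer to a deep nonlinear network.

**Lemma A.1.** Let $\mathcal G$ be a family of split graphs with $l$ relations, and let $b\ge0$. Suppose that for every $\delta\in(0,1)$ there is an integer $J\ge1$ such that, throughout $\mathcal G$,

$$\|M(E)\|_F\le b+\delta\quad\text{whenever}\quad\|W_k\|_2\le1,\ \|E\|_F\le1,\ \|E\|_2^2\le1/J.$$

Then $b$ is admissible. The rank $R$ depends only on $l$, $t$, $\varepsilon$ and the value of $J$ at $\delta=\min\{\varepsilon,1\}/(5t)$.

*Proof.* We may assume $b\le1$. By homogeneity, we may assume $s=1$ and $\|X^{(0)}\|_F=1$, so that $\|X^{(\tau)}\|_F\le1$ for all $\tau$.

We construct matrices $Y_\tau$ whose rows lie on at most $R_\tau$ rays from the origin, with errors $e_\tau=\|X^{(\tau)}-Y_\tau\|_F$. Start with $Y_0=0$ and $R_0=1$. Replacing $Y_\tau$ by $0$ when necessary, we always have $e_\tau\le1$ and $\|Y_\tau\|_F\le2$.

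Write $X^{(\tau)}-Y_\tau=Z+E$, where $Z$ is the singular value decomposition truncated at rank $J$. Then $\|Z\|_F\le1$, $\|E\|_F\le e_\tau$ and $\|E\|_2^2\le e_\tau^2/J$. By assumption,

$$\|M(E)\|_F\le(b+\delta)e_\tau.$$

The unit sphere of the row space of $Z$ has a $\delta$-net of size at most $(3/\delta)^J$. Round the direction of each row of $Z$ to this net, keeping its length. The resulting matrix $Z'$ satisfies $\|Z-Z'\|_F\le\delta$.

Row $i$ of $M(Y_\tau+Z')$ is $\nu_i$ times a convex combination of vectors from one fixed set, where

$$\nu_i=\sum_jA[i,j]\big(|(Y_\tau)_j|+|Z'_j|\big),\qquad|\nu|\le3.$$

This set consists of the unit directions of the rows of $Y_\tau$ and $Z'$, multiplied by the matrices $W_k$. It has at most $l(R_\tau+(3/\delta)^J)$ elements, each of norm at most one.

We use Maurey's sampling argument [17]. Draw $p=\lceil\delta^{-2}\rceil$ independent elements according to the convex weights. Their average has mean squared error at most $1/p$, so some such average has error at most $\delta$. Doing this for every row gives a matrix $Y'$ with $\|M(Y_\tau+Z')-Y'\|_F\le3\delta$. Its rows lie on at most

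$$R_{\tau+1}=\Big\lceil\big(l(R_\tau+(3/\delta)^J)\big)^p\Big\rceil$$

rays.

Set $Y_{\tau+1}=\sigma(Y')$. The activation maps rays into rays and is $1$-Lipschitz. Hence

$$e_{\tau+1}\le(b+\delta)e_\tau+\delta+3\delta\le be_\tau+5\delta.$$

It follows that $e_t\le b^t+5t\delta$, while $\operatorname{rank}Y_t\le R_t$. ∎

In (3), choose first $h$, then $q$, and then $r=J$ large enough. Since $\lambda\le1$, this gives $g^2\le\lambda/\rho_l+\delta^2$ with $J$ depending only on $l$ and $\delta$. Also $g\le1$ by (1). Lemma A.1 with $b=\beta_l(\lambda)$ proves the theorem. ∎

### A.3 Tools for the Constructions

We design weighted examples and then convert them into simple graphs.

A *template* is a tuple of nonnegative rational matrices $Q_1,\dots,Q_l$, indexed by a finite set $\Omega$, whose sum $Q$ is symmetric with positive row sums $w_x^2$. Put

$$\hat Q_k[x,y]=\frac{Q_k[x,y]}{w_xw_y},\qquad\hat Q=\sum_k\hat Q_k.$$

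Then $\hat Qw=w$, so the matrices $\hat Q_k$ form a split graph.

**Lemma A.2** (Realization). Suppose that the matrices $\hat Q_k$ form a $\lambda$-expander with $\lambda>0$. Then there is an edge splitting of a simple undirected $\lambda$-expander, on a node set $\Omega\times H$, with two properties:

- The degree of the node $(x,a)$ is proportional to $w_x^2$.
- On functions that do not depend on $a$, the matrix $A_k$ acts as $\hat Q_k$.

*Proof.* Choose a large integer $\Delta$ that makes all $\Delta Q_k$ integral. Let $H$ be the smallest vector space over $\mathbb F_2$ with $|H|>\Delta\max_{x,y}Q[x,y]$. For each unordered pair $\{x,y\}$, including $x=y$, choose a uniformly random set $S_{xy}=S_{yx}\subseteq H\setminus\{0\}$ of size $\Delta Q[x,y]$.

A nontrivial character $\chi$ of $H$ has mean $-1/(|H|-1)$ on $H\setminus\{0\}$. By Hoeffding's inequality for sampling without replacement, its mean on a nonempty $S_{xy}$ exceeds $\lambda$ in absolute value with probability exponentially small in $\Delta$. There are only $O(\Delta)$ characters. For large $\Delta$, we can therefore fix sets for which all these means are at most $\lambda$ in absolute value.

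Join $(x,a)$ and $(y,b)$ if $a+b\in S_{xy}$. This graph is simple and undirected, with degrees $\Delta w_x^2$. The characters of $H$ block-diagonalize its normalized adjacency matrix. The trivial character gives the block $\hat Q$. Every other block is bounded entrywise in absolute value by $\lambda\hat Q$, and so has norm at most $\lambda$.

Finally, for each ordered pair $(x,y)$, partition $S_{xy}$ into sets $S^k_{xy}$ of sizes $\Delta Q_k[x,y]$. Assign the entry $((x,a),(y,b))$ to relation $k$ if $a+b\in S^k_{xy}$. ∎

Passing from the template to the graph repeats each row of a feature matrix $|H|$ times. This preserves the ratio $\operatorname{dist}_R(X^{(t)})/\|X^{(0)}\|_F$, so it suffices to work with templates.

**Passing a signed signal through ReLU.** For $Z\in\mathbb R^{\Omega\times D}$, define

$$\Phi(Z)=\big[\,w\mathbf 1^T+Z,\ \ w\mathbf 1^T-Z\,\big].$$

Choose signs $\epsilon_k\in\{\pm1\}$ and $D\times D$ permutation matrices $P_k$. Let $W_k$ apply $P_k$ to both halves of a row, and also swap the halves if $\epsilon_k=-1$. Then $W_k$ is a permutation matrix, and

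$$\sum_k\hat Q_k\Phi(Z)W_k=\Phi(\Psi(Z)),\qquad\Psi(Z)=\sum_k\epsilon_k\hat Q_kZP_k.$$

Suppose that all iterates $\Psi^t(Z)$ have entries of absolute value at most $w_x$ in row $x$. Then ReLU acts as the identity, and the input $X^{(0)}=\Phi(Z)$ gives $X^{(t)}=\Phi(\Psi^t(Z))$. Half the difference of the two halves recovers $\Psi^t(Z)$, and $\|X^{(0)}\|_F\le2\sqrt D\,|w|$. Therefore

$$\frac{\operatorname{dist}_R(X^{(t)})}{\|X^{(0)}\|_F}\ge\frac{\operatorname{dist}_R(\Psi^t(Z))}{2\sqrt D\,|w|}. \tag{7}$$

Unless stated otherwise, $P_k=I$.

**The noise operator.** On $\{\pm1\}^D$, and for $|\theta|\le1$, let

$$T_\theta[y,y']=\prod_{j=1}^D\frac{1+\theta y_jy'_j}{2}.$$

This matrix is symmetric and stochastic. It multiplies each multilinear monomial of degree $p$ by $\theta^p$, where $0^0=1$.

Let $Y$ be the $2^D\times D$ matrix whose row $y$ is $y$. Then $T_\theta Y=\theta Y$, and all $D$ singular values of $Y$ equal $2^{D/2}$. For $D=2R$, we get $\operatorname{dist}_R(Y)=2^{D/2}\sqrt{D/2}$.

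### A.4 Proofs of Theorem 4.3 and Corollary 4.4

All upper bounds follow from Theorem 4.2. Note that $\rho_2=1$ and that $\rho_l$ is strictly decreasing for $l\ge2$.

**Part 1.** Take a rational $\theta$ with $0<\theta\le\sqrt\lambda$. Let $Q_1=T_\theta/2$ and $Q_2=T_{-\theta}/2$, with signs $(+,-)$. The nontrivial eigenvalues of $Q$ are $0$ in odd degrees and $\theta^p\le\lambda$ in even degrees $p\ge2$.

Moreover, $w=\mathbf 1$ and $\Psi(Y)=\theta Y$. For $D=2R$, the ratio (7) is at least $\theta^t/\sqrt8$. So the family sustains $\theta$. Letting $\theta\to\sqrt\lambda$ proves the claim.

**Part 2 and Corollary 4.4.** By König's theorem, the adjacency matrix of a $\Delta$-regular graph is a sum of permutation matrices $\Pi_1,\dots,\Pi_\Delta$. Take

$$A_k=\Pi_k/\Delta,\qquad W_k=\Pi_k^T,\qquad X^{(0)}=I_n.$$

Then $X^{(t)}=I_n$ for all $t$. For $n\ge2R$, we have $\operatorname{dist}_R(I_n)\ge\|I_n\|_F/\sqrt2$. Hence every infinite family of $\Delta$-regular graphs sustains $1$ with $\Delta$ relations.

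For every $\Delta\ge3$, there are arbitrarily large non-bipartite $\Delta$-regular Ramanujan graphs [18, Corollary 1.3]. Taking $\Delta=l$, or cycles when $l=2$, proves Part 2.

For the corollary, a splitting with $l<\Delta$ can be padded to $\Delta-1\ge2$ relations. Theorem 4.2 then bounds the rate by $\sqrt{\rho_\Delta/\rho_{\Delta-1}}<1$.

**Part 3.** For $l\le7$, Part 1 suffices, since $\rho_7^{-1/2}<1.2$. For $l\ge8$, put $l'=2\lfloor l/4\rfloor$, so that $l'\ge4$ and $2l'\le l\le2l'+3$. Fix

$$0<\theta<\min\{1,\sqrt{\lambda/\rho_{l'}}\},$$

and fix $p_0$ with $\theta^{p_0}<\lambda$. For large even $D$, let $\Omega=\{y\in\{\pm1\}^D:\sum_jy_j=0\}$. We use two known facts.

(i) The space $\mathbb R^\Omega$ is an orthogonal sum of subspaces $V_0,\dots,V_{D/2}$ that are invariant under coordinate permutations. The space $V_p$ is spanned by the products $\prod_{j=1}^p(y_{a_j}-y_{b_j})$ with $2p$ distinct indices. The average $T$ of all coordinate transpositions acts on $V_p$ as the scalar $1-p(D+1-p)/\binom D2$ [19, 20].

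(ii) Let $\Pi_1,\dots,\Pi_{l'}$ consist of $l'/2$ independent uniform permutations of $[D]$ and their inverses. For fixed $j$, their average has norm at most $\rho_{l'}+o(1)$ on the mean-zero functions on ordered $j$-tuples of distinct elements, with probability tending to one as $D\to\infty$ [21]; see also [22, Theorem 1.10].

Identify each $\Pi_k$ with its permutation matrix. Define $(U_kf)(y)=f(y\Pi_k)$, and let $\bar U$ be the average of the $U_k$. The map sending $(a_1,b_1,\dots,a_p,b_p)$ to the product in (i) extends linearly to an equivariant surjection onto $V_p$. For $p\ge1$, it annihilates the constants. By (ii), we can therefore choose the permutations so that $\bar U$ has norm at most $\rho_{l'}+o(1)$ on each $V_p$ with $1\le p<p_0$.

Let $N=T^{\lceil(D/2)\ln(1/\theta)\rceil}$. For $D\ge4$, its eigenvalues on the spaces $V_p$ are nonnegative and non-increasing in $p$. For fixed $p$, they tend to $\theta^p$. Let $(Sf)(y)=f(-y)$, which acts on $V_p$ as $(-1)^p$. Define $2l'$ relations by

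$$Q_{k,+}=\frac{U_kN}{2l'},\qquad Q_{k,-}=\frac{U_kNS}{2l'}.$$

Their sum $Q=\bar UN(I+S)/2$ is a product of commuting symmetric stochastic matrices. On $V_p$, its norm is

- $0$ for odd $p$,
- at most $\rho_{l'}\theta^2+o(1)$ for even $p$ with $2\le p<p_0$,
- at most $\theta^{p_0}+o(1)$ for $p\ge p_0$.

So the template is a $\lambda$-expander for large $D$.

Give the relation $(k,\pm)$ the sign $\pm$ and the permutation $\Pi_k^T$. Let $Y$ now have the elements of $\Omega$ as its rows. Its columns lie in $V_1$, and $U_kY=Y\Pi_k$. Hence $\Psi(Y)=\theta_DY$, where $\theta_D\le1$ and $\theta_D\to\theta$.

By symmetry, $Y$ has $D-1$ equal nonzero singular values, and $\|Y\|_F=\sqrt D\,|w|$. For $D\ge2R+1$, the ratio (7) is thus at least $\theta_D^t/\sqrt8$. The family sustains every positive number below $\theta$, and so its rate is at least $\beta_{l'}(\lambda)$.

Finally, with $x=1/l'\le1/4$,

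$$\Big(\frac{\beta_l(\lambda)}{\beta_{l'}(\lambda)}\Big)^4\le\Big(\frac{\rho_{l'}}{\rho_{2l'+3}}\Big)^2=2\Big(1+\frac{3x}2\Big)^2\,\frac{1-x}{1+x}\le2e^{x}<1.3^4.\qquad∎$$

### A.5 Proof of Theorem 5.1

Give node $i$ the mass $u_i^2$, and list the classes of equal score in increasing order. Repeatedly merge two consecutive blocks as long as their union has mass at most $\lambda$. At the end, each block is either *light*, meaning of mass at most $\lambda$, or a single score class. Any two consecutive blocks have total mass above $\lambda$. The number $m$ of blocks is therefore at most $2/\lambda+1\le3/\lambda$.

Put $N=A-uu^T$, and assume $\|W_k\|_2\le1$. We write $M=M_0+M_1+M_2$ as follows.

**The rank-one part.** Let $M_0$ collect the contribution of $uu^T$ outside the light diagonal blocks. Then $M_0(E)=\sum_{k=1}^3U_kEW_k$, where the $U_k$ are restrictions of $uu^T$ to disjoint sets of entries. Hence

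$$\|M_0(E)\|_F\le\sum_k\|U_k\|_F\,\|E\|_2\le\sqrt3\,\|E\|_2.$$

**The diagonal blocks.** Let $M_1$ collect the remaining contribution of the diagonal blocks. On a light block $a$, the analogue of (1) bounds its norm by $\|A_{aa}\|_2\le\lambda+\lambda$. On any other block, it is the map $E_a\mapsto N_{aa}E_aW_3$, of norm at most $\lambda$. So $\|M_1(E)\|_F\le2\lambda\|E\|_F$.

**The off-diagonal blocks.** Let $N^+$ and $N^-$ be the strictly upper and strictly lower block triangular parts of $N$. What remains is

$$M_2(E)=(N^++N^-)E\,\frac{W_1+W_2}2+(N^+-N^-)E\,\frac{W_1-W_2}2.$$

Removing the diagonal blocks from $N$ gives $\|N^++N^-\|_2\le2\lambda$.

For the second term, we recall the argument behind the bound of [16]. With $\varphi_p=(2p-1)\pi/m$,

$$\operatorname{sgn}(j)=\frac1m\sum_{p=1}^m\cot(\varphi_p/2)\sin(j\varphi_p)\qquad\text{for integers }|j|<m.$$

Indeed, for $j\ge1$ we have

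$$\cot(\varphi/2)\sin(j\varphi)=1+2\sum_{e=1}^{j-1}\cos(e\varphi)+\cos(j\varphi),$$

and $\sum_p\cos(e\varphi_p)=0$ for $0<e<m$.

Multiplying each block $N_{ab}$ by $e^{\mathrm i(b-a)\varphi}$ is conjugation by a diagonal unitary matrix. Multiplying it by $\sin((b-a)\varphi)$ therefore does not increase the spectral norm. Consequently,

$$\|N^+-N^-\|_2\le\frac\lambda m\sum_{p=1}^m|\cot(\varphi_p/2)|\le\frac{4\lambda}\pi\sum_{p\le m/2}\frac1{2p-1}\le\lambda\Big(\frac2\pi\ln m+\frac4\pi\Big).$$

Since $m\le3/\lambda$ and $4+\frac4\pi+\frac2\pi\ln3<6$, the three parts give

$$\|M(E)\|_F\le\lambda\Big(\frac2\pi\ln\frac1\lambda+6\Big)\|E\|_F+\sqrt3\,\|E\|_2.$$

Lemma A.1 with $J=\lceil3/\delta^2\rceil$ completes the proof. ∎

### A.6 Proof of Theorem 5.2

Put $\theta_0=0$, and $\theta_j=\sin(\pi j/2)/(2j)$ for integers $j\ne0$. These numbers are rational, with $\theta_{-j}=\theta_j$ and $|\theta_j|\le1/2$.

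Let $0<\eta\le1/m$ be a small rational number, chosen below independently of $D$. On $\Omega=[m]\times\{\pm1\}^D$, define $Q$ by its blocks

$$Q_{ab}=\Big(\frac1m+a\eta\,\mathbf 1_{a=b}\Big)T_{\theta_{b-a}}.$$

Its row sums $1+a\eta$ increase strictly with $a$. Let $Q_1$, $Q_2$ and $Q_3$ consist of the blocks with $a<b$, $a>b$ and $a=b$. In the graph of Lemma A.2, this is exactly the splitting by the degree ordering.

**Expansion.** Let $\Lambda=\operatorname{diag}((1+a\eta)^{-1/2})$, so that $\|\Lambda\|_2\le1$. The monomials in $y$ block-diagonalize $\hat Q$ into $m\times m$ matrices.

In degree $0$, the block tends to $\mathbf 1\mathbf 1^T/m$ as $\eta\to0$. Its nontrivial eigenvalues are therefore at most $\lambda$ in absolute value for small $\eta$.

In degree $p\ge1$, the block is $\frac1m\Lambda(\theta_{b-a}^p)_{a,b}\Lambda$. For $p=1$, the Toeplitz matrix $(\theta_{b-a})$ has symbol

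$$\cos x-\frac{\cos3x}3+\frac{\cos5x}5-\dots=\frac\pi4\operatorname{sgn}(\cos x),$$

so its norm is at most $\pi/4$. For $p\ge2$, the absolute row sums of the symmetric matrix $(\theta^p_{b-a})$ are at most $\sum_j\theta_j^2=\pi^2/16<\pi/4$.

All blocks with $p\ge1$ thus have norm at most $\pi/(4m)<\lambda$.

**The signal.** Use the signs $(+,-,+)$. For $v\in\mathbb R^m$,

$$\Psi(v\otimes Y)=(\Lambda K\Lambda v)\otimes Y,\qquad K[a,b]=\frac{\operatorname{sgn}(b-a)\,\theta_{b-a}}m.$$

Testing $K$ on the complex unit vector $z$ with $z_a=\mathrm i^a/\sqrt m$ gives

$$\|K\|_2\ge|z^*Kz|=\frac1{m^2}\sum_{\substack{0<j<m\\ j\text{ odd}}}\frac{m-j}j>\frac{\ln m-1}{2m}.$$

The last step uses that the reciprocals of these $j$ sum to more than $\frac12\ln m$, and that there are at most $m/2$ of them.

For small $\eta$, the number $\kappa=\|\Lambda K\Lambda\|_2$ also exceeds $(\ln m-1)/(2m)$. Moreover, $\kappa\le1/2$, because the entries of $K$ are at most $1/(2m)$ in absolute value.

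The matrix $\Lambda K\Lambda$ is real and antisymmetric, hence normal. A real unit right singular vector $v$ for $\kappa$ therefore satisfies $|(\Lambda K\Lambda)^tv|=\kappa^t$ for all $t$. All entries of $\Psi^t(v\otimes Y)$ are at most $1\le w_x$ in absolute value, and $|w|^2\le2m\,2^D$. For $D=2R$, the ratio (7) is at least $\kappa^t/(4\sqrt m)$. ∎

### A.7 Proof of Proposition 5.3

The upper bound is Theorem 4.2, since $\rho_3^{-1/2}<1.03$.

For the lower bound, take a rational $\theta$ with $0<\theta\le\sqrt\lambda$. On $\Omega=\{0,1\}\times\{\pm1\}^D$, define

$$Q=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes(T_\theta+T_{-\theta}),\qquad Q_1=\frac14\begin{pmatrix}0&1\\0&0\end{pmatrix}\otimes T_\theta,$$

together with $Q_2=Q_1^T$ and $Q_3=Q-Q_1-Q_2\ge0$. As in Part 1 of Theorem 4.3, this template is a $\lambda$-expander with $w=\mathbf 1$.

In Lemma A.2, choose $S^2_{yx}=S^1_{xy}$ for $x$ on side $0$ and $y$ on side $1$. Relation $2$ is then the reverse of relation $1$. Declare $i\prec j$ if $A_1[i,j]>0$. All such pairs go from side $0$ to side $1$, so $\prec$ is a strict partial ordering without chains of three nodes. It induces exactly this splitting.

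With the signs $(+,+,-)$,

$$\Psi(\mathbf 1\otimes Y)=\big(2(Q_1+Q_2)-Q\big)(\mathbf 1\otimes Y)=\frac\theta2\,(\mathbf 1\otimes Y).$$

By (7) with $D=2R$, the family sustains $\theta/2$. Letting $\theta\to\sqrt\lambda$ finishes the proof. ∎
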